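# Derandomizing Knockoffs, One Swap at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derandomized knockoffs runs a knockoff selection rule several times and keeps the variables that are selected often. Ren, Wei and Candès proved that, with the base procedure of Janson and Su, it controls the per family error rate (PFER) and the $k$ family-wise error rate ($k$-FWER). Their proof relies on the joint law of the null signs and on stochastic domination by a negative binomial variable. We prove both guarantees directly from the definition of knockoffs, using neither fact. It suffices to swap one null variable with its knockoff and count negative statistics. We also give short proofs of the refined bounds, with explicit constants in place of linear programs.

## 1 Introduction

Knockoffs (Barber and Candès, 2015; Candès et al., 2018) select variables by making each one compete against a synthetic copy. The copies are random, so two runs on the same data can disagree. Ren, Wei and Candès (2023), henceforth RWC, address this by letting many runs vote. Their main results, Theorems 1 and 2, bound the PFER and the $k$-FWER of the vote. (Numbers refer to the December 2020 arXiv version.)

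Traced back to the definitions, their proof has five steps:

1. Any set of nulls can be swapped with its knockoffs without changing the law of the data (Candès et al., 2018, Lemma 3.2).
2. The null signs are therefore conditionally independent fair coins (ibid., Lemma 3.3).
3. The number of false discoveries in one run is therefore dominated by a negative binomial variable. This is shown under the global null and then extended to allow non-nulls (Janson and Su, 2016).
4. That variable has mean $v$, the parameter of the base procedure.
5. Averaging transfers the bound from single runs to the vote.

**An overview of the contributions.** We need only the one-variable case of step 1, which we prove. Steps 2–4 are replaced by the observation that a procedure stopping at the $v$-th negative statistic sees at most $v$ negative statistics. Non-nulls, ties and zeros need no separate treatment.

Step 5 and the passage from the PFER to the $k$-FWER already take one line each in RWC. We keep those lines and do not claim to improve them. The simplification is in everything they rest on.

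The whole proof of the main results follows the statements of Theorems 1 and 2 below. The appendix recovers the refinements of RWC and is not needed for those theorems. No proof relies on a cited result.

## 2 A framework for the analysis

**Knockoffs.** We observe $n$ i.i.d. samples, arranged as $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf Y\in\mathbb R^n$. Variable $j$ is *null*, written $j\in\mathcal H_0$, if $Y\perp\!\!\!\perp X_j\mid X_{-j}$. As the rows are independent, the same relation then holds for $\mathbf Y$, $\mathbf X_j$ and $\mathbf X_{-j}$.

A run draws a matrix $\widetilde{\mathbf X}$ and computes statistics $W=w(\mathbf X,\widetilde{\mathbf X},\mathbf Y)\in\mathbb R^p$. By *swap $j$* we mean exchanging the columns $\mathbf X_j$ and $\widetilde{\mathbf X}_j$. The defining requirements are:

- **(K1)** Each swap preserves the law of $(\mathbf X,\widetilde{\mathbf X})$.
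- **(K2)** $\mathbf Y\perp\!\!\!\perp\widetilde{\mathbf X}\mid\mathbf X$.
- **(K3)** Swap $j$ negates $W_j$ and leaves the other statistics unchanged.

Independent auxiliary randomness, such as cross-validation folds, may be conditioned on throughout.

**The base procedure.** Rank the variables by decreasing $|W_j|$, breaking ties without reference to signs. Let $N_j$ be the number of negative statistics ranked strictly ahead of $j$. Given an integer $v\ge0$, call $j$ *examined* if $N_j<v$. The $v$-knockoffs procedure of Janson and Su (2016) selects
$$\{j:\ N_j<v,\ W_j>0\}.$$
In words, it walks down the list until the $v$-th negative statistic, or the end, and keeps the positive ones. For non-integer $v$, it uses an independent random parameter in $\{\lfloor v\rfloor,\lfloor v\rfloor+1\}$ with mean $v$.

**Derandomized knockoffs.** Let $\hat{\mathcal S}^1,\dots,\hat{\mathcal S}^M$ be the sets selected by $M$ runs of a base procedure. For a threshold $\eta\in(0,1]$, put
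$$\Pi_j=\frac1M\sum_{m=1}^M\mathbf 1\{j\in\hat{\mathcal S}^m\},\qquad \hat{\mathcal S}=\{j:\Pi_j\ge\eta\}.$$
The numbers of false discoveries are $V_m=|\hat{\mathcal S}^m\cap\mathcal H_0|$ and $V=|\hat{\mathcal S}\cap\mathcal H_0|$. The runs need not be independent or identically distributed.

**Connections to prior literature.** Voting comes from stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). Estimating false positives by negative statistics is the founding idea of Barber and Candès (2015). Flipping one sign at a time is the leave-one-out method that Barber, Candès and Samworth (2020) introduced for the false discovery rate of knockoffs; see also Zhang (2026). Our proof is an instance of their method, and an especially easy one because $N_j$ already leaves out the sign of $W_j$. Ren and Barber (2024) derandomize through e-values, which gives a different procedure controlling a different error rate.

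The single-run bound, Theorem 1(a) below, can also be phrased with the scores of Nguyen et al. (2020). Up to ties, these equal $(N_j+1)/p$ when $W_j>0$ and $1$ otherwise, and the bound says that they are compound p-values. A recent preprint of Lee et al. (2026) concerns compound p-values for competition-based testing. We have not seen its text, and it may contain the same single-run argument, so we claim no priority for that step.

## 3 Theoretical guarantees: the PFER

**Theorem 1.**

*(a) Each run of $v$-knockoffs obeys $\mathbb E[V_m]\le v$.*

*(b) Take any base procedure with $\mathbb E[V_m]\le v$ for all $m$. If $\gamma\ge0$ satisfies*
$$\mathbb P(\Pi_j\ge\eta)\le\gamma\,\mathbb E[\Pi_j]\quad\text{for all }j\in\mathcal H_0,\tag{1}$$
*then $\mathbb E[V]\le\gamma v$. In all cases, $\mathbb E[V]\le v/\eta$.*

*Proof.* (a) By conditioning on the random parameter, we may take $v$ to be an integer. Fix a null $j$. By (K2) and the definition of a null, the law of $\mathbf Y$ given $(\mathbf X,\widetilde{\mathbf X})$ depends only on $\mathbf X_{-j}$, which swap $j$ does not touch. With (K1), this shows that swap $j$ preserves the law of $(\mathbf X,\widetilde{\mathbf X},\mathbf Y)$. By (K3), it negates $W_j$ and does not change $N_j$. Hence, with $\operatorname{sign}(0)=0$,
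$$\mathbb E\big[\operatorname{sign}(W_j)\,\mathbf 1\{N_j<v\}\big]=0.\tag{2}$$
Among the examined nulls, exactly $V_m$ are positive and at most $v$ are negative, so
$$V_m-v\ \le\ \sum_{j\in\mathcal H_0}\operatorname{sign}(W_j)\,\mathbf 1\{N_j<v\}.\tag{3}$$
Taking expectations proves (a).

(b) As in RWC,
$$\mathbb E[V]=\sum_{j\in\mathcal H_0}\mathbb P(\Pi_j\ge\eta)\le\gamma\sum_{j\in\mathcal H_0}\mathbb E[\Pi_j]=\frac\gamma M\sum_{m=1}^M\mathbb E[V_m]\le\gamma v.$$
Since $\mathbf 1\{\Pi_j\ge\eta\}\le\Pi_j/\eta$, the value $\gamma=1/\eta$ is always allowed. $\square$

The proof does not establish negative binomial domination in disguise, because (2) is too weak to imply it. For example, take $v=1$ and two nulls in uniformly random order. Independently of the order, make both statistics positive with probability $1/3$ and both negative otherwise. These are not valid knockoff statistics, but (2) holds: each variable is selected with probability $1/3$, and is examined and negative with probability $1/3$. Two false discoveries occur with probability $1/3$, whereas domination would allow only $1/4$.

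### 3.1 Sharper constants under shape assumptions

Proposition 1 of RWC obtains smaller values of $\gamma$ as optima of linear programs. These optima can be written down. Fix a null $j$, and put $a=\lceil\eta M\rceil$ and $q_m=\mathbb P(\Pi_j=m/M)$.

**Proposition 1.**

*(a) Suppose $q_m\le\beta q_{m-1}$ for $1\le m\le M$, where $0<\beta\le1$. Then the inequality in (1) holds with*
$$\gamma=\max_{a\le r\le M}\frac{M\sum_{m=a}^r\beta^m}{\sum_{m=1}^r m\beta^m}.$$
*For $\beta=1$, this equals $M/(2a-1)$ if $2a-1\le M$, and $2(M-a+1)/(M+1)$ otherwise.*

*(b) Suppose*
$$\int_0^\eta\mathbb P(\Pi_j\in[\eta-u,\eta))\,du\ \ge\ \int_0^{\eta-1/M}\mathbb P(\Pi_j\in[\eta,\eta+u))\,du.\tag{4}$$
*Then the inequality in (1) holds with $\gamma=M/\max(a,\,2\eta M-1)$.*

*(c) Condition (4) holds if $\Pi_j$ is unimodal with a mode at most $\eta$, and $q_0\ge q_a$.*

Appendix A.1 proves this and checks that the constants equal those of RWC. The omitted case $\beta=0$ forces $\Pi_j=0$. With $\beta=1$, the pairs $(M,\eta)=(31,0.5)$ and $(30,0.81)$ give $\gamma=1$ and $\gamma=12/31\approx0.39$, matching the values RWC report.

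## 4 Theoretical guarantees: the $k$-FWER

**Theorem 2.** *In the setting of Theorem 1(b), assume (1). Let $k\ge1$ and $\rho\ge0$ satisfy $\mathbb P(V\ge k)\le\rho\,\mathbb E[V]/k$. Then*
$$\mathbb P(V\ge k)\le\rho\gamma v/k.$$
*The value $\rho=1$ is always allowed.*

*Proof.* Substitute $\mathbb E[V]\le\gamma v$. The last claim follows from $\mathbf 1\{V\ge k\}\le V/k$. $\square$

RWC also give a version for convex functions, whose statement involves the negative binomial law. Let $Z_r$ be the number of heads before the $r$-th tail in fair coin tossing, with $Z_0=0$.

**Corollary 1.** *Let the base procedure be $v$-knockoffs with integer $v$. Let $h:\mathbb R\to[0,\infty)$ be convex and non-decreasing, with $h(k)>0$. If $\rho>0$ satisfies*
$$\mathbb P(V\ge k)\le\rho\,\mathbb E[h(V)]/h(k),\tag{5}$$
*as $\rho=1$ always does, then $\mathbb P(V\ge k)\le\rho\,\mathbb E[h(Z_v/\eta)]/h(k)$.*

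Appendix A.2 derives this from a weighted form of (3). The restriction to $v$-knockoffs is also used in the proof of RWC, and a PFER bound alone would not suffice. To see this, take $M=\eta=1$ and $h(x)=x_+^2$. A procedure making $k$ false discoveries with probability $v/k$, and none otherwise, violates the conclusion with $\rho=1$ once $k>v+2$.

### 4.1 Sharper constants under shape assumptions

**Proposition 2.** *Let $h\ge0$ be convex, with $h(k)>0$ and a supporting line of slope $s>0$ at $k$. Put $d=h(k)/s$. If*
$$\int_0^d\mathbb P(V\in[k-u,k))\,du\ \ge\ \int_0^d\mathbb P(V\in[k,k+u))\,du,\tag{6}$$
*then (5) holds with $\rho=1/2$.*

The proof is in Appendix A.3. For $h(x)=x_+$ we have $d=k$. Since $V$ and $k$ are integers, (6) then reads
$$\sum_{u=1}^{k-1}\mathbb P(V\in[k-u,k))\ge\sum_{u=1}^{k}\mathbb P(V\in[k,k+u)),$$
and it gives $\rho=1/2$ in Theorem 2. This is Proposition 2 of RWC. Their Proposition 3 consists of the cases $h(x)=x_+^\nu$, with $d=k/\nu$, and $h(x)=e^{\lambda x}$, with $d=1/\lambda$.

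## 5 Discussion

The main guarantees for derandomized knockoffs follow from two facts about a single run. An examined null is as likely to be positive as negative, and at most $v$ examined variables are negative.

**Future work.** The first fact need only hold approximately. Suppose that, for every null $j$,
$$\mathbb P(W_j>0,N_j<v)\le\Gamma\,\mathbb P(W_j<0,N_j<v).$$
Summing over $j$ gives $\mathbb E[V_m]\le\Gamma v$, so Theorems 1 and 2 lose only a factor $\Gamma$. It would be useful to bound $\Gamma$ for the estimated covariate models used in genetic studies.

## Appendix A: Proofs of the refinements

### A.1 Proof of Proposition 1

**Proof of (a).** The sequence $q_m/\beta^m$ is non-negative and non-increasing. Hence $q$ is a non-negative combination of the sequences $m\mapsto\beta^m\mathbf 1\{m\le r\}$, for $0\le r\le M$. The desired inequality,
$$M\sum_{m\ge a}q_m\le\gamma\sum_m mq_m,$$
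is linear in $q$. It holds for each of these sequences: trivially if $r<a$, and by the definition of $\gamma$ otherwise.

For $\beta=1$, the ratio being maximized is $f(r)=2M(r-a+1)/(r(r+1))$. We have $f(r+1)\ge f(r)$ exactly when $r\le2a-2$, so the maximum is attained at $r=\min(M,2a-1)$. $\square$

Writing a non-increasing mass function as a mixture of uniform ones is classical. The constant $2a-1$ and this maximization appear in Huber (2021). Shah and Samworth (2013) treat unimodal laws.

**Proof of (b).** Put $c=2\eta M-1$. Integrating the indicators in (4) and multiplying by $M$ shows that (4) is equivalent to
$$\sum_{m<a}mq_m\ \ge\ \sum_{m\ge a}(c-m)_+\,q_m.\tag{7}$$
Adding $\sum_{m\ge a}mq_m$ to both sides gives
$$M\,\mathbb E[\Pi_j]\ge\sum_{m\ge a}\max(m,c)\,q_m\ge\max(a,c)\,\mathbb P(\Pi_j\ge\eta).\qquad\square$$

**Proof of (c).** The assumptions give $q_m\ge q_a$ for $m<a$, and $q_m\le q_a$ for $m\ge a$. The left side of (7) is therefore at least $q_a\,a(a-1)/2$. Since $c\le2a-1$, the right side is at most this number. $\square$

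**Agreement with the linear programs.** The programs of RWC maximize $\sum_{m\ge a}y_m$ over $y\ge0$ with $\sum_m my_m=M$. The further constraints are either $y_m\le\beta y_{m-1}$, or (7) for $y$ together with $\sum_my_m\ge2$. The arguments above never use $\sum_mq_m=1$, so our constants bound the optima from above.

In (a), equality is attained by the maximizing truncated sequence, rescaled. In (b), take $y_0=2$ and $y_a=M/\max(a,c)$. If $c>a$, which forces $a\ge2$, also take $y_1=(c-a)y_a$. With all other coordinates zero, this point is feasible and attains the bound.

### A.2 Proof of Corollary 1

We use the standard device of tracking the value of a fair coin-tossing game. Fix a run $m$. Let $\varphi(x)=h(\min(x,p)/\eta)$, which is bounded and non-decreasing. For integers $i\ge0$ and $0\le l\le v$, put
$$\Phi(i,l)=\mathbb E[\varphi(i+Z_{v-l})].$$
For $l<v$, conditioning on the first toss gives
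$$\Phi(i+1,l)-\Phi(i,l)=\Phi(i,l)-\Phi(i,l+1)=:\Delta(i,l).$$

Let $P_j$ and $Q_j$ count the positive and the negative *nulls* ranked ahead of $j$. Read the examined nulls in rank order, and evaluate $\Phi$ at the running counts of positives and negatives. Since $Q_j\le N_j<v$, reading $j$ changes the value by $\operatorname{sign}(W_j)\Delta(P_j,Q_j)$. The final value is $\Phi(V_m,l)$ for some $l\le v$, which is at least $\varphi(V_m)$. Therefore
$$\varphi(V_m)-\Phi(0,0)\ \le\sum_{j\in\mathcal H_0}\operatorname{sign}(W_j)\,\mathbf 1\{N_j<v\}\,\Delta(P_j,Q_j),$$
where terms with $N_j\ge v$ are zero. Swap $j$ leaves $N_j$, $P_j$ and $Q_j$ unchanged, so each term has mean zero, exactly as in (2). Thus
$$\mathbb E[h(V_m/\eta)]=\mathbb E[\varphi(V_m)]\le\Phi(0,0)\le\mathbb E[h(Z_v/\eta)].$$

We finish as RWC do. Since $V\le\sum_{j\in\mathcal H_0}\Pi_j/\eta=\frac1M\sum_mV_m/\eta$, monotonicity and convexity give $h(V)\le\frac1M\sum_mh(V_m/\eta)$. Take expectations and apply (5). $\square$

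### A.3 Proof of Proposition 2

This is the smoothing argument of Huber (2019), with the auxiliary uniform variable integrated out. Let $T(t)=\mathbb P(V\ge t)$. The two integrands in (6) are $T(k-u)-T(k)$ and $T(k)-T(k+u)$. So (6) is the first inequality in
$$2d\,T(k)\ \le\ \int_{k-d}^{k+d}T(t)\,dt\ \le\ \mathbb E[(V-k+d)_+]\ \le\ \frac{\mathbb E[h(V)]}{s}.$$
The second follows by extending the integral to infinity. The third holds because $h\ge0$ and $h(x)\ge h(k)+s(x-k)=s(x-k+d)$. Since $sd=h(k)$, the claim follows. $\square$
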